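# Stochastic Policies at a Reflecting Boundary: Exploratory Dynamics and q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exploratory formulation of continuous-time reinforcement learning averages every coefficient of the state equation under the policy. We show that this rule fails at a reflecting boundary, and we find the rule that replaces it. Let actions be sampled on a deterministic time grid whose mesh $h$ tends to zero. Then the actions in force on the boundary follow the policy *reweighted by the variance that each action generates normal to the boundary*. This holds in any dimension, for arbitrarily irregular grids, and in domains with corners. We assume bounded, twice differentiable coefficients and policies, nondegenerate noise normal to the boundary, and a uniform completely-S condition. The averaging error is $O(\sqrt h)$ for a smooth boundary, which is sharp, and polynomial in $h$ when there are corners. For classical value functions we obtain a model-free martingale characterization, with a second q-function that lives on the boundary. Finally, for a smooth boundary, compact actions and a smooth solution of the HJB equation, we show that an optimal stochastic policy can fail to exist.

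**Keywords:** continuous-time reinforcement learning, discrete sampling, reflected diffusion, local time, q-function

## 1 Introduction

Wang et al. (2020) model a stochastic policy $\pi$ by averaging the drift and covariance of a controlled diffusion under $\pi$. Jia and Zhou (2023) build q-learning on this model. Independent sampling at every instant is not measurable, so their erratum (Jia and Zhou, 2025) draws actions on a time grid and holds them in between. A limit theorem links the two descriptions: as the mesh $h$ vanishes, the sampled process converges to the averaged one (Bender and Thuan, 2024; Jia et al., 2025). For smooth data, the latter paper proves an error of order $h$.

Queues, inventories and constrained wealth processes are kept inside a domain by reflection. Their dynamics have the form

$$dX_s=b(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s+\sum_{k=1}^m\eta_k(s,X_s,a_s)\,dL^k_s, \tag{1}$$

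where $L^k$ increases only on the $k$th face of the domain. The action may affect the direction $\eta_k$, as a routing decision does. It may also affect a reward $c_k\,dL^k$, such as the cost of lost demand. We ask what a discretely sampled policy does in such a system.

### 1.1 The Averaging Issue at a Boundary

The process $L^k$ grows only on a set of times of Lebesgue measure zero. Sampling determines how calendar time is shared among actions, but it says nothing directly about that set. The set is also too thin for the usual argument by freezing the state. The increments of $L^k$ arise in a layer of width $\sqrt h$, which the state crosses in a single step.

Let $v_k(t,x,a)$ be the variance rate normal to face $k$. We prove that, on the clock $L^k$, the limiting law of the action is

$$\pi_k(da|t,x)=\frac{v_k(t,x,a)\,\pi(da|t,x)}{\int v_k(t,x,a')\,\pi(da'|t,x)}. \tag{2}$$

This equals $\pi$ exactly when $v_k$ is $\pi$-almost surely constant. Under the assumptions of Section 1.2, the results are as follows.

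- Theorem 3 establishes (2), with a rate that is uniform over grids and initial states.
- Theorem 4 gives the corrected exploratory dynamics and boundary condition. Two examples show that the order $\sqrt h$ is sharp, and that averaging under $\pi$ can predict stability for a network whose true limit is unstable.
- Theorem 5 characterizes a classical value function and its interior and boundary q-functions by a martingale condition. The condition does not involve the unknown $v_k$.
- Theorem 6 shows, for a smooth boundary and a smooth solution of the HJB equation, that entropy regularization has no effect on the optimal boundary condition. The Gibbs policy can then be strictly suboptimal.

Bo et al. (2025) develop q-learning for a reflected state whose boundary data do not depend on the action, so the issue does not arise there. Bo et al. (2026) study discretely executed exploration around deterministic policies on a hypercube. Relaxed formulations of singular control allow a separate action law on the boundary (Kurtz and Stockbridge, 2001), but leave open which law a sampled policy produces. For symmetric diffusions with conormal reflection, the weights in (2) are suggested by the product formula of Kato (1978), under which quadratic forms add. We know of no earlier proof of (2) for feedback policies or oblique reflection.

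Our proof uses the perturbed test function method of Papanicolaou et al. (1977), with a boundary corrector as in homogenization (Tanaka, 1984). The new ingredient is an explicit corrector, adapted to the given grid, whose bounds depend only on the mesh.

### 1.2 Discretely Sampled Reflected Processes

Write $z=(t,x)\in[0,T]\times\mathbb R^d$, $Z_s=(s,X_s)$ and $\Sigma=\sigma\sigma^\top$. Actions lie in a Borel subset $\mathcal A$ of a Euclidean space, equipped with a $\sigma$-finite measure $\nu$. The domain and its faces are

$$D=\{x:\rho_k(x)\ge0,\ k=1,\dots,m\},\qquad \Gamma_k=D\cap\{\rho_k=0\}.$$

Let $\mathcal C$ be the class of Borel functions $F(z,a)$ that are $C^2$ in $z$ and satisfy $\|F\|:=\max_{|\beta|\le2}\sup|\partial_z^\beta F|<\infty$.

**Assumption 1**

*(i) Each $\rho_k$ is $C^3$, with bounded derivatives of orders one to three. The coefficients $b,\sigma,\eta_k$ belong to $\mathcal C$, and $\nabla\rho_k\cdot\eta_k=1$ on $\Gamma_k$.*

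*There are $\lambda,r_0>0$ and, for each nonempty $I\subset\{1,\dots,m\}$, positive weights $(w^I_i)_{i\in I}$ with the following properties. For all $(t,a)$ and all $x$ with $\max_{i\in I}|\rho_i(x)|\le r_0$:*

*(ii) $(\nabla\rho_i\cdot\Sigma\nabla\rho_j)_{i,j\in I}\ge\lambda\,\mathrm{Id}$;*

*(iii) $\sum_{i\in I}w^I_i\,\nabla\rho_i\cdot\eta_j\ge1$ whenever $j\in I$ and $x\in\Gamma_j$.*

The normalization in (i) fixes the units of $L^k$. Condition (iii) is the completely-S condition, imposed uniformly in the action. It is automatic for a smooth boundary, that is, for $m=1$. It also holds on the orthant for controlled routing matrices whose row sums stay uniformly below one. The noise may degenerate away from the boundary. We set $v_k=\nabla\rho_k\cdot\Sigma\nabla\rho_k$ and choose $\Lambda\ge\max_k\sup v_k$.

A policy is *admissible* if it has a $\nu$-density $\pi(a|z)$ and the map $z\mapsto\pi(\cdot|z)\in L^1(\nu)$ is $C^2$ with bounded derivatives. Write

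$$\langle F\rangle(z)=\int F(z,a)\,\pi(da|z),\qquad \langle F\rangle_k=\frac{\langle v_kF\rangle}{\langle v_k\rangle}.$$

The second average, which is the average under (2), is defined near $\Gamma_k$.

Fix $x\in D$ and a deterministic grid $\mathscr G=\{t=t_0<\dots<t_N=T\}$ of mesh $h\le1$. A *sampled process* is a weak solution of (1), on a space with filtration $(\mathcal F_s)$, such that:

- $X$ is continuous, stays in $D$ and starts from $X_t=x$;
- each $L^k$ is continuous and nondecreasing, starts from zero, and increases only when $X\in\Gamma_k$;
- $a_s=a_{t_i}$ on $[t_i,t_{i+1})$, where $a_{t_i}$ is $\mathcal F_{t_i}$-measurable and has conditional law $\pi(\cdot|Z_{t_i})$ given $\mathcal F_{t_i-}$.

We assume that sampled processes exist, and our results apply to all of them. On each step, (1) is an uncontrolled reflected equation. Existence is therefore classical in, for instance, the settings of Stroock and Varadhan (1971) and Taylor and Williams (1993).

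We write $Y^k=\rho_k(X)$, $L=\sum_kL^k$, $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$ and $G(y)=\min(1,y^{-2})$. Constants $C$ never depend on the grid or the initial point.

## 2 The Exploratory Limit of Discretely Sampled Reflected Processes

The first lemma controls the pushing, the time spent near a face, and the pushing near corners. Parts (i) and (iii) are quantitative counterparts of the oscillation inequality of Bernard and El Kharroubi (1991) and the boundary property of Reiman and Williams (1988). The induction over sets of faces comes from those papers.

**Lemma 1** *There are $\kappa\in(0,1)$ and $C$, independent of the policy, such that for $t\le s\le s'\le T$:*

*(i) $\mathbb E_s(L_{s'}-L_s)^n\le n!\,(C\sqrt{s'-s})^n$ for all $n\ge1$;*

*(ii) $\mathbb E_s\int_s^TG(Y^k_u/\varepsilon)\,du\le C\varepsilon$ for $0<\varepsilon\le1$;*

*(iii) $\mathbb E_s\int_s^T(Y^k_u)^{-\kappa}\,dL^j_u\le C$ for $j\ne k$.*

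*The same bounds hold if $b$, $\Sigma$ and the $\eta_k$ in (1) are replaced by their averages under any feedback laws on $\mathcal A$.*

**Proof** We use only boundedness and conditions (ii) and (iii) of Assumption 1, all of which are preserved by averaging. Write $Y_I=(Y^i)_{i\in I}$.

(i) By subdividing, we may suppose that $s'-s$ is small. Take a nondecreasing $\theta\in C^2$ with $\theta(y)=y$ on $[0,1]$ and $\theta$ constant on $[2,\infty)$. Put $\varepsilon_I=M^{|I|}\sqrt{s'-s}$ and

$$N_I=\sum_{j\in I}\mathbb E_s\int_s^{s'}1\{w^I\cdot Y_I\le\varepsilon_I\}\,dL^j .$$

Choose $M$ so large that, on $\Gamma_j$ with $j\notin I$, the inequality $w^I\cdot Y_I\le2\varepsilon_I$ implies $w^{I\cup j}\cdot Y_{I\cup j}\le\varepsilon_{I\cup j}$.

Apply Itô's formula to $\varepsilon_I\theta(w^I\cdot Y_I/\varepsilon_I)$. For $j\in I$, Assumption 1(iii) shows that the coefficient of $dL^j$ is at least the indicator in $N_I$. For $j\notin I$, the coefficient is at least $-C1\{w^I\cdot Y_I\le2\varepsilon_I\}$. The drift is $O(1/\varepsilon_I)$. Hence

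$$N_I\le C\sqrt{s'-s}+C\sum_{j\notin I}N_{I\cup j}.$$

Downward induction on $|I|$ gives $N_I\le C\sqrt{s'-s}$. Since $N_{\{j\}}=\mathbb E_s(L^j_{s'}-L^j_s)$, this is the case $n=1$. The other cases follow inductively from $(L_{s'}-L_s)^n=n\int_s^{s'}(L_{s'}-L_u)^{n-1}dL_u$.

(ii) Apply Itô's formula to $\theta(Y^k)$, now with $\theta'(y)=\int_y^\infty G(y'/\varepsilon)\,dy'\le2\varepsilon$. By (i), we obtain $\mathbb E_s\int_s^TG(Y^k/\varepsilon)\,v_k\,du\le C\varepsilon$. We have $v_k\ge\lambda$ when $Y^k\le r_0$, and $G(Y^k/\varepsilon)\le\varepsilon^2/r_0^2$ otherwise.

(iii) For $|I|\ge2$, we bound

$$N'_I=\sum_{j\in I}\mathbb E_s\int_s^T|Y_I|^{-\kappa}dL^j.$$

The case $I=\{j,k\}$ is the claim. For $y\in\mathbb R_+^I$, set

$$R=(|y|^2+\varepsilon^2)^{1/2},\qquad \zeta=w^I\cdot y+\delta R .$$

Here $\delta>0$ is fixed so that $\delta\,|(\nabla\rho_i\cdot\eta_j)_{i\in I}|\le1/2$ for all $j$. Note that $\delta R\le\zeta\le CR$. Take a nondecreasing $\theta\in C^2(0,\infty)$ that equals $\zeta^{1-\kappa}$ for $\zeta\le\delta r_0/2$ and is constant for $\zeta\ge\delta r_0$. Apply Itô's formula to $\theta(\zeta(Y_I))$.

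The Hessian of $R$ is nonnegative and has trace at least $1/R$. By Assumption 1(ii), the drift on $\{\zeta\le\delta r_0/2\}$ is therefore at least

$$(1-\kappa)\,\zeta^{-\kappa}\Big(\frac{\delta\lambda}{2R}-\frac{C\kappa}{\delta R}-C\Big).$$

Fix $\kappa$, the same for every $I$, so that $C\kappa/\delta\le\delta\lambda/4$. The displayed expression is then bounded below uniformly in $\varepsilon$. Elsewhere the drift is bounded.

For $j\in I$, the coefficient of $dL^j$ is at least $\theta'(\zeta)/2$. For $j\notin I$, it is at least $-C|Y_I|^{-\kappa}$, and $|Y_I|=|Y_{I\cup j}|$ on $\Gamma_j$. Also $R^{-\kappa}\le C(1+\theta'(\zeta))$. Letting $\varepsilon\downarrow0$ and using (i), we get

$$N'_I\le C+C\sum_{j\notin I}N'_{I\cup j}.$$

Downward induction completes the proof. ■

We next construct the corrector. Fix $k$ and write $v=v_k$. Let $F\in\mathcal C$ vanish for $|\rho_k|\ge r_0/2$, and suppose that $f:=vF$ satisfies $\langle f\rangle\equiv0$. Let $p(V,y)$ be the centered normal density with variance $V$, evaluated at $y$.

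For $s\in[t_i,t_{i+1})$, $y\ge0$ and a parameter $z$ with $|\rho_k(x)|<r_0$, define

$$\chi(s,y,a,z)=\mathbb E\int_s^Tf(z,\alpha_u)\,p(V_u,y)\,du,\qquad V_u=\int_s^uv(z,\alpha_{u'})\,du'. \tag{3}$$

Here $\alpha_u=a$ until $t_{i+1}$. On later steps, $\alpha$ takes independent values with law $\pi(\cdot|z)$. Set $\chi=0$ for all other $z$, and at $s=T$. Thus $\chi$ is the expected remaining boundary reward in a half-line model whose coefficients and policy are frozen at $z$.

**Lemma 2** *On each step, $\chi$ is $C^1$ in $s$ and $C^2$ in $(y,z)$, and it extends continuously to the end of the step. Moreover,*

$$\partial_s\chi+\tfrac12v(z,a)\,\partial_y^2\chi=0,\qquad \partial_y\chi(s,0,a,z)=-F(z,a), \tag{4}$$

$$\chi(t_i-,y,a,z)=\int\chi(t_i,y,a',z)\,\pi(da'|z), \tag{5}$$

*and, for $|\beta|\le2$,*

$$|\partial_z^\beta\chi|\le C\|F\|\sqrt h,\qquad |\partial_z^\beta\partial_y\chi|\le C\|F\|\,G(y/\sqrt h). \tag{6}$$

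**Proof** Put $V=v(z,a)(t_{i+1}-s)$, and let $\xi$ be standard normal. The current step contributes

$$F(z,a)\int_0^Vp(V',y)\,dV'=F(z,a)\big(\mathbb E|y+\sqrt V\xi|-y\big)$$

to (3). This has the stated regularity for $V>0$, solves the heat equation in (4), and has slope $-F$ at $y=0$. The later steps contribute an integral of functions $p(V+V',y)$ with $V'\ge0$. These are smooth, even in $y$, and solve the same equation. This proves the regularity and (4). Continuity at the end of a step, and with it (5), follows from (3) by dominated convergence.

To prove (6), fix $u>s$ and $y>0$. Put $\tau=u-s$ and $\psi(V)=\partial_y^lp(V,y)$, where $l\in\{0,1\}$. Define

$$H_0=\tau^{-1/2},\qquad H_1=y\,\tau^{-3/2}e^{-y^2/(4\Lambda\tau)} .$$

Direct differentiation gives $|\psi^{(n)}|\le C\tau^{-n}H_l$ on $[\lambda\tau,\Lambda\tau]$ for $n\le3$. We claim that $K(z)=\mathbb E[f(z,\alpha_u)\psi(V_u)]$ satisfies

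$$|\partial_z^\beta K|\le C\|F\|\min(1,h/\tau)\,H_l,\qquad|\beta|\le2. \tag{7}$$

If $u$ lies in the current step, then $\tau\le h$ and $K=f(z,a)\psi(\tau v(z,a))$, so (7) is immediate.

Otherwise $u$ lies in a step $j>i$. Then $V_u=\sum_{n=i}^j\omega_nv(z,a_n)$, where $a_i=a$, the other $a_n$ are the independent draws, and the lengths $\omega_n\ge0$ sum to $\tau$. For $\theta\in[0,1]$, let $V^\theta$ be this sum with $v(z,a_j)$ replaced by $\lambda+\theta(v(z,a_j)-\lambda)$. Since $V^0$ does not involve $a_j$ and $\langle f\rangle=0$, we may subtract $\psi(V^0)$ from $\psi(V_u)$ in $K$. This gives

$$K=\omega_j\int_0^1\!\!\int\Phi\prod_{n=i+1}^j\pi(a_n|z)\,\nu(da_n)\,d\theta,\qquad \Phi=f(z,a_j)\,\big(v(z,a_j)-\lambda\big)\,\psi'(V^\theta).$$

We have $\omega_j\le\min(h,\tau)$ and $V^\theta\in[\lambda\tau,\Lambda\tau]$. The $z$-derivatives of $V^\theta$ are $O(\tau)$. With $M=\|F\|H_l/\tau$, the bounds on $\psi$ show that:

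- $\Phi$ and its first two $z$-derivatives are $O(M)$;
- changing one $a_n$ with $n\ne j$ changes $\Phi$ and its first $z$-derivatives by $O(M\omega_n/\tau)$;
- the mixed difference of $\Phi$ in two distinct variables $a_n,a_{n'}$, with $n,n'\ne j$, is $O(M\omega_n\omega_{n'}/\tau^2)$.

Now differentiate the inner integral at most twice by the product rule. A differentiated density has bounded $L^1$ norm and integral zero. In the variable $a_n$ that it carries, we may therefore subtract the value of the integrand at a fixed action. Each term is then $O(M)$ times one factor $\omega_n/\tau$ for every distinct differentiated density with $n\ne j$. Because $\sum_n\omega_n=\tau$, the terms sum to $O(M)$, however many steps there are. This proves (7).

Finally,

$$\int_0^\infty\min(1,h/\tau)H_0\,d\tau=4\sqrt h,\qquad \int_0^\infty\min(1,h/\tau)H_1\,d\tau\le C\min(1,h/y^2).$$

This gives (6) for $y>0$, and continuity gives it for $y=0$. ■

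The main theorem identifies the law of the action on the boundary. Put

$$\epsilon_h=\sqrt h\quad\text{if }m=1,\qquad \epsilon_h=h^{\kappa/2}\quad\text{if }m\ge2.$$

**Theorem 3** *Let Assumption 1 hold and let $\pi$ be admissible. For a sampled process, define*

$$I^k_s=\int_t^s\big[F(Z_u,a_u)-\langle F\rangle_k(Z_u)\big]dL^k_u,\qquad I^0_s=\int_t^s\big[F(Z_u,a_u)-\langle F\rangle(Z_u)\big]du .$$

*(i) If $F\in\mathcal C$, then for every grid, every $k\ge1$ and $t\le s\le s'\le T$,*

$$|\mathbb E_s(I^k_{s'}-I^k_s)|\le C\|F\|\,\epsilon_h,\qquad \mathbb E(I^k_s)^2\le C\|F\|^2\epsilon_h .$$

*(ii) If $F$ is bounded and Lipschitz in $z$, uniformly in $a$, then $|\mathbb EI^0_s|+\mathbb E(I^0_s)^2\le C_F\sqrt h$.*

*(iii) If $F$ is bounded and uniformly continuous in $z$, uniformly in $a$, then $I^0_s,\dots,I^m_s\to0$ in $L^2$ as $h\to0$.*

**Proof** (i) Normalize $\|F\|=1$. Replace $F$ by $F-\langle F\rangle_k$, multiplied by a smooth cutoff in $\rho_k$ that equals one near zero. This leaves $I^k$ unchanged and makes Lemma 2 applicable.

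Consider $\Xi_u=\chi(u,Y^k_u,a_u,Z_u)$, in which the parameter now follows the actual state. By (5), the jump of $\Xi$ at a grid time $t_i$ has conditional mean zero given $\mathcal F_{t_i-}$. Between grid times we apply Itô's formula, first stopping short of the end of the step and then passing to the limit. The stochastic integral has a bounded integrand.

The quadratic variation of $Y^k$ has rate exactly $v_k(Z_u,a_u)$. The terms $\partial_s\chi$ and $\partial_y^2\chi$ therefore cancel by (4). The remaining drift is a combination, with bounded coefficients, of $\partial_y\chi$, $\partial_z\chi$, $\partial_z^2\chi$ and $\partial_z\partial_y\chi$. The coefficient of $dL^j$ is

$$(\nabla\rho_k\cdot\eta_j)\,\partial_y\chi+\eta_j\cdot\nabla_x\chi,$$

where $\nabla_x$ acts on the parameter. For $j=k$, it equals $-F(Z_u,a_u)+O(\sqrt h)$ by (4) and (6). Using (6) also for the other terms and for $\Xi_s,\Xi_{s'}$, we obtain

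$$|\mathbb E_s(I^k_{s'}-I^k_s)|\le C\sqrt h\,\big(1+\mathbb E_s(L_T-L_s)\big)+C\,\mathbb E_s\int_s^TG\Big(\frac{Y^k_u}{\sqrt h}\Big)\Big(du+\sum_{j\ne k}dL^j_u\Big).$$

By Lemma 1(i) and (ii), the first term and the $du$ integral are $O(\sqrt h)$. Since $G(y/\sqrt h)\le h^{\kappa/2}y^{-\kappa}$, Lemma 1(iii) bounds the remaining integrals by $Ch^{\kappa/2}$. These are absent when $m=1$.

For the second moment, take a partition $(s_n)$ of $[t,s]$ and put $\Delta_n=I^k_{s_{n+1}}-I^k_{s_n}$. Then

$$(I^k_s)^2=\sum_n\Delta_n^2+2\sum_n\Delta_n\,(I^k_s-I^k_{s_{n+1}}).$$

Conditioning on $\mathcal F_{s_{n+1}}$ bounds the mean of the last sum by $C\epsilon_h\mathbb EL_T$. The mean of the first sum vanishes as the partition is refined, because $I^k$ is continuous and its variation is at most $CL_T\in L^2$.

(ii) On step $i$, replace $Z_u$ by $Z_{t_i}$. By Lemma 1(i), this costs $O(\sqrt h)$ per unit time in conditional mean. The resulting integrand is centered given $\mathcal F_{t_i-}$. The step containing $s$ contributes $O(h)$, so $|\mathbb E_s(I^0_{s'}-I^0_s)|\le C_F\sqrt h$. The second moment follows as in (i).

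(iii) Approximate $F$ uniformly by mollifying in $z$, and use Lemma 1(i). ■

We can now write down the exploratory dynamics:

$$d\tilde X_s=\langle b\rangle\,ds+\langle\Sigma\rangle^{1/2}d\tilde W_s+\sum_k\langle\eta_k\rangle_k\,d\tilde L^k_s, \tag{8}$$

with coefficients evaluated at $(s,\tilde X_s)$ and the same constraints on $(\tilde X,\tilde L)$ as before.

Let the rewards $r$ and $c_k$ be bounded and uniformly continuous in $z$, uniformly in $a$. Let the terminal reward $g$ be bounded and continuous. Let $\gamma\ge0$ be the temperature. When $\gamma>0$, admissibility also requires the entropy $e=-\langle\log\pi\rangle$ to be bounded and Lipschitz. The sampled value is

$$J^{\mathscr G}(t,x)=\mathbb E\Big[\int_t^T(r+\gamma e)\,du+\sum_k\int_t^Tc_k\,dL^k+g(X_T)\Big].$$

The value of a solution of (8) is defined by the same formula with $\langle r\rangle$ and $\langle c_k\rangle_k$ in place of $r$ and $c_k$.

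For $J\in C_b^{1,2}$, define

$$q=\partial_tJ+b\cdot\nabla J+\tfrac12\Sigma:\nabla^2J+r,\qquad q^k=v_k\,(\eta_k\cdot\nabla J+c_k). \tag{9}$$

The equation for policy evaluation is

$$\langle q\rangle+\gamma e=0\ \text{ on }[0,T]\times D,\qquad\langle q^k\rangle=0\ \text{ on }[0,T]\times\Gamma_k,\qquad J(T,\cdot)=g. \tag{10}$$

**Theorem 4** *Let Assumption 1 hold and let $\pi$ be admissible. Take any sequence of grids with mesh tending to zero.*

*(i) The laws of $(X,L^1,\dots,L^m)$ are tight, and every limit point solves (8). Along a convergent subsequence, $J^{\mathscr G}$ tends to the value of the limit. If (8) is unique in law, the whole sequence converges.*

*(ii) If $J\in C^{1,2}_b$ solves (10), then $J(t,x)$ is the value of every solution of (8), and $J^{\mathscr G}(t,x)\to J(t,x)$.*

*(iii) If in addition $J\in C^3_b$ and $r,c_k\in\mathcal C$, then $\sup_{x\in D}|J^{\mathscr G}(t,x)-J(t,x)|\le C\epsilon_h$.*

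**Proof** (i) Put $M=\int\sigma\,dW$. By Lemma 1(i), the increments of $(X,L^1,\dots,L^m,M)$ have fourth moments at most $C|s'-s|^2$, which gives tightness. By Theorem 3, at each time $s$,

$$X_s=x+\int_t^s\langle b\rangle\,du+M_s+\sum_k\int_t^s\langle\eta_k\rangle_k\,dL^k+o(1),\qquad [M]_s=\int_t^s\langle\Sigma\rangle\,du+o(1),$$

with errors vanishing in $L^2$.

For bounded continuous $\varphi$, the integral $\int\varphi(Z)\,dL^k$ is continuous under uniform convergence of $X$ and of the nondecreasing path $L^k$. The equation and the constraint $\int\min(Y^k,1)\,dL^k=0$ therefore pass to the limit. The moment bounds show that the limit of $M$ is a martingale, in the filtration of the limiting processes, with bracket $\int\langle\Sigma\rangle\,du$. The representation theorem gives (8), possibly on an extended space. The rewards converge by Theorem 3(iii) and the same moment bounds.

(ii) The boundary condition in (10) says that $\langle\eta_k\cdot\nabla J+c_k\rangle_k=0$. Apply Itô's formula to $J$ along (8), and then use (i).

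(iii) Itô's formula along (1) gives

$$J^{\mathscr G}-J=\mathbb E\int_t^T\big(q-\langle q\rangle\big)\,du+\sum_k\mathbb E\int_t^T(\eta_k\cdot\nabla J+c_k)\,dL^k .$$

Here $q$ is Lipschitz in $z$. Each boundary integrand belongs to $\mathcal C$ and has $\langle\cdot\rangle_k$-average zero on $\Gamma_k$. Theorem 3 applies. ■

Uniqueness in law for (8) is known in two standard cases: a bounded smooth domain with uniformly elliptic $\langle\Sigma\rangle$ (Stroock and Varadhan, 1971), and an orthant with constant averaged coefficients (Taylor and Williams, 1993).

**Example 1 (the order $\sqrt h$ is sharp).** Take $D=[0,\infty)$, $b=0$, $\eta=1$, and $\sigma^2=v(a)$. Let $\pi$ be independent of $z$, with $v$ nonconstant under $\pi$. Set $r=g=\gamma=0$ and $c=\langle v\rangle/v-1$. Then $J=0$ solves (10).

Start from $t=x=0$. Given the actions, $X$ is a reflected Brownian motion run on the clock $V_u=\int_0^uv(a_{u'})\,du'$. Hence

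$$J^{\mathscr G}(0,0)=\int_0^T\mathbb E\big[(\langle v\rangle-v(a_u))\,p(V_u,0)\big]\,du .$$

Given the earlier actions, both factors decrease in $v(a_u)$, and the first has mean zero. So the integrand is nonnegative, and the first step alone contributes a positive constant times $\sqrt{t_1}$. On uniform grids the error is therefore of exact order $\sqrt h$. Averaging under $\pi$ would instead predict the nonzero limit $(\langle v\rangle\langle1/v\rangle-1)\,\mathbb E\tilde L_T$.

**Example 2 (stability is reversed).** On the quadrant, let $a\in\{0,1\}$ be chosen by a fair coin, and take

$$b=(-1,\tfrac38),\qquad\Sigma=\mathrm{diag}(3-2a,\,1),\qquad\eta_1=(1,-a),\qquad\eta_2=(0,1).$$

Assumption 1 holds with $w^{\{1,2\}}=(2,1)$. Averaging under $\pi$ gives the direction $(1,-\frac12)$ on the first face. The resulting process is positive recurrent by the criterion of Harrison and Williams (1987), since $\frac38<\frac12$.

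The true limit has $\langle\eta_1\rangle_1=(1,-\frac14)$. Its first coordinate is a reflected Brownian motion with drift $-1$, so $\tilde L^1_s/s\to1$. It follows that $\liminf_{s\to\infty}\tilde X^2_s/s\ge\frac18$.

## 3 Martingale Characterizations for q-Learning with Reflection

The weights $v_k$ are unknown to a learner. They disappear if the boundary is timed by its occupation density,

$$\ell^k_s:=\int_t^s\frac{dL^k_u}{v_k(Z_u,a_u)}=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_t^s1\{Y^k_u\le\varepsilon\}\,du. \tag{11}$$

To verify (11), note that by Lemma 1 neither $du$ nor $dL^j$, $j\neq k$, charges $\{Y^k=0\}$. The right local time of $Y^k$ at zero is therefore $2L^k$. The occupation times formula gives the limit, because $v_k(Z_u,a_u)$ is continuous on each step.

Thus $\ell^k$ can be computed from the state path alone. When $J$ solves (10), we call the functions in (9) the *interior* and *boundary q-functions* of $\pi$. The next result characterizes them from on-policy or off-policy data. Its proof adapts the argument of Jia and Zhou (2025).

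**Theorem 5** *In the setting of Theorem 4, let $b,\sigma,\eta_k,r,c_k$ also be continuous in $(z,a)$. Let $\pi'$ be an admissible policy such that every $\pi'(\cdot|z)$ has full support in $\mathcal A$. Let $\hat J\in C_b^{1,2}$ and bounded continuous functions $\hat q,\hat q^k$ satisfy*

$$\hat J(T,\cdot)=g,\qquad\langle\hat q\rangle+\gamma e=0\ \text{ on }[0,T]\times D,\qquad\langle\hat q^k\rangle=0\ \text{ on }[0,T]\times\Gamma_k, \tag{12}$$

*where the averages are under $\pi$. The following are equivalent.*

*(a) $\hat J$ solves (10), and $\hat q$ and $\hat q^k$ are its q-functions over $D$ and $\Gamma_k$.*

*(b) For every initial point and every grid, along the processes sampled from $\pi'$,*

$$\hat J(Z_s)+\int_t^s(r-\hat q)(Z_u,a_u)\,du+\sum_k\int_t^s\big[c_k(Z_u,a_u)\,dL^k_u-\hat q^k(Z_u,a_u)\,d\ell^k_u\big]$$

*is a martingale.*

*In either case, $\hat J$ is the limit of the sampled values of $\pi$.*

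**Proof** Define $q,q^k$ from $\hat J$ by (9). By Itô's formula, the process in (b) is a martingale plus

$$\int_t^s(q-\hat q)\,du+\sum_k\int_t^s(q^k-\hat q^k)\,d\ell^k .$$

So (a) implies (b).

Conversely, under (b) this continuous process of finite variation is a martingale, and hence vanishes. By Lemma 1, the measures $du,d\ell^1,\dots,d\ell^m$ are mutually singular. Each integral therefore vanishes separately.

Letting $u\downarrow t$ within the first step gives $(q-\hat q)(t,x,a_t)=0$ almost surely. Full support and continuity give $q=\hat q$.

Now start from a point of $\Gamma_k$ that lies on no other face. Then $L^k$ increases immediately, since without pushing the nondegenerate Itô process $Y^k$ would immediately become negative. The same argument gives $q^k=\hat q^k$ at that point. Such points are dense in $\Gamma_k$, because Assumption 1(ii) makes the normals linearly independent. Hence $q^k=\hat q^k$ on all of $\Gamma_k$.

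The constraints (12) now become (10). The final assertion is Theorem 4(ii). ■

The last result concerns optimization. Entropy is earned in calendar time, which the boundary does not occupy. It therefore cannot regularize the choice of boundary action.

**Theorem 6** *Let Assumption 1 hold with $m=1$, and let $\gamma>0$. Let $\mathcal A$ be compact and $\nu$ finite with full support. Let $b,\sigma,\eta_1,r,c_1$ belong to $\mathcal C$ and be uniformly continuous in $(z,a)$. Suppose that $J^*\in C^4_b$, with $q^*$ given by (9) and $B^*=\eta_1\cdot\nabla J^*+c_1$, satisfies*

$$\int e^{q^*/\gamma}d\nu=1\ \text{ on }[0,T]\times D,\qquad\max_aB^*=0\ \text{ on }[0,T]\times\Gamma_1,\qquad J^*(T,\cdot)=g .$$

*Then $J^*(t,x)$ is the supremum of the values of (8) over admissible policies.*

*Suppose further that $B^*(z,\cdot)\not\equiv0$ for every $z\in[0,T]\times\Gamma_1$. Then no admissible policy attains the supremum from $t<T$ and $x\in\Gamma_1$. In particular, the Gibbs policy $\pi^*\propto e^{q^*/\gamma}$ does not.*

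**Proof** Let $J^\pi$ be the value of a solution of (8). Itô's formula gives

$$J^*(t,x)-J^\pi=\gamma\,\mathbb E\int_t^T\mathrm{KL}(\pi\,\|\,\pi^*)\,du+\mathbb E\int_t^T\langle-B^*\rangle_1\,d\tilde L, \tag{13}$$

and both terms are nonnegative.

Let $\pi^n\propto e^{nB^*}$. By compactness, full support and uniform continuity, $\int B^*d\pi^n\to0$ uniformly on $[0,T]\times\Gamma_1$. Take a smooth cutoff $\theta$ with values in $[0,1]$, equal to one near zero and to zero outside $(-1,1)$. Use the admissible policy

$$\pi=\theta(\rho_1/\delta)\,\pi^n+\big(1-\theta(\rho_1/\delta)\big)\,\pi^* .$$

The constants in Lemma 1 do not depend on the policy. The first term of (13) is therefore at most $C_n\delta$. The second is at most $C(\Lambda/\lambda)\sup|\int B^*d\pi^n|$, the supremum being over $[0,T]\times\Gamma_1$. Let $\delta\to0$, and then $n\to\infty$.

Suppose that $\pi$ attains the supremum. The first term of (13) forces $\pi=\pi^*$ along the path at almost every time, and hence at every time by continuity. Since $\pi^*$ has full support, the further hypothesis gives $\langle-B^*\rangle_1>0$ whenever the path is on the boundary. From $x\in\Gamma_1$ we have $\tilde L_T>0$ almost surely. The second term of (13) is then positive, a contradiction. ■

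Finally, we note the limits of these results. They do not cover unbounded coefficients, sticky boundaries, or sampling times that depend on the state. We do not claim that the corner exponent $\kappa$ is optimal, and we do not prove uniqueness for (8) beyond the known cases.
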